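# Optimal Error Certificates for the Linear Regression with Gaussian Model Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random variable (RV) model of linear regression, the measurement matrix is a known mean plus an unobserved Gaussian perturbation. The GRV-ML algorithm computes the maximum likelihood (ML) estimate for every shape and rank of the mean, and experiments with it suggest that the perturbation can be useful. This work asks whether the perturbed system can do anything that is impossible with the exact matrix. It is shown that it can certify its own estimation error.

With an exact matrix that has a null space, no finite error bound is valid for all signals. With a perturbed one, the smallest valid bound is determined up to constant factors, at every signal and for all noise levels. The full column rank case is also settled, unless the smallest singular value is isolated. An algorithm is given whose bound needs no assumption on the signal. In problems with degree of ill-posedness $\ell$, this bound has the optimal rate for every unknown smoothness $\beta$, and that rate equals the minimax estimation rate exactly when $\beta\le \ell+1/2$. Finally, an oracle inequality is proved for GRV-ML. It shows that, in a severely ill-posed problem, GRV-ML avoids a logarithmic cost of adaptation that every estimator pays with the exact matrix.

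## 1. Introduction

The measurement matrix of a linear regression is often known only approximately. Total least squares treats the true matrix as a further deterministic unknown [2]. The RV model treats it as a Gaussian matrix with known mean and variance [3, 4]. The variance of the measurements then depends on the norm of the signal, and the effect of this dependence on the Cramér–Rao bound was studied in [4].

Guo, Zhu, Jiang and Qu [1] lifted the ML problem of the RV model to a convex problem and obtained GRV-ML, which also covers underdetermined and rank-deficient systems. They proposed that the randomness can be beneficial in such systems because it carries information about the norm. Their evidence compares estimators applied to the same perturbed data. It does not tell whether the perturbed system can outperform *every* procedure that has the exact matrix.

One task for which the exact matrix is known to be inadequate is reporting the error of an estimate. A confidence ball that is valid for all signals cannot be small in high dimension, even where estimation is easy [5, 6], and ill-posedness makes this worse [8, 9]. The usual remedies restrict the signal, either to a known smoothness ball [7] or to a self-similar or polished-tail class [10]. Other approaches use an observed random design [11] or auxiliary data [12]. Closest in spirit to this work, Wei and Wainwright [13] showed that testing a mean inside a known ellipse can be easier near its boundary.

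In this work, it is shown that an unobserved perturbation can replace these restrictions. Let $\mathbf H\in\mathbb R^{M\times N}$ be the mean matrix, let $\sigma_e^2$ and $\sigma_\epsilon^2$ be the variances of the perturbation and of the additive noise, and let $s=\sigma_e^2\|\mathbf x\|^2+\sigma_\epsilon^2$. If $\mathbf H$ has a null space, the smallest squared error that can be certified at $\mathbf x$ is of order

$$
\frac{s}{\sigma_e^2\sqrt M}+\min_{\mathbf b}\left\{\|\mathbf x-\mathbf H^{\rm T}\mathbf b\|^2+\sqrt s\,\|\mathbf b\|\right\},
$$

whereas it is infinite for $\sigma_e=0$ (Proposition 3). Proposition 4 treats full column rank. Proposition 5 gives an adaptive certificate without logarithmic losses, and Proposition 6 bounds the risk of GRV-ML.

Several ideas are borrowed. Regularizing with a known solution norm is classical [14], and the minimum above is a form of the approximate source condition of [15]. The link between confidence balls and tests is described in [7], and quadratic tests and mixture lower bounds follow [16]. The stopping rule used below resembles that of [17], with the energy of the solution in place of the residual. The logarithmic cost of adaptation with an exact matrix is due to Tsybakov [18].

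## 2. Problem Formulation

The model is

$$
\mathbf y=(\mathbf H+\mathbf E)\mathbf x+\boldsymbol\epsilon, \tag{1}
$$

where $\mathbf E$ has i.i.d. $\mathcal N(0,\sigma_e^2)$ entries and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma_\epsilon^2\mathbf I_M)$ is independent of $\mathbf E$. As in [1], $\mathbf H$ and both variances are known, and $\mathbf E$ is not observed. The variances are positive unless stated otherwise.

Let $R={\rm rank}(\mathbf H)\ge1$, with singular values $\lambda_1\ge\dots\ge\lambda_R>0$, and put $\lambda_j=0$ for $j>R$. We work in the coordinates of the singular value decomposition (SVD), where (1) becomes

$$
y_j=\lambda_jx_j+\sqrt{s(\mathbf x)}\,\xi_j,\quad j=1,\dots,M,\qquad s(\mathbf x)=\sigma_e^2\|\mathbf x\|^2+\sigma_\epsilon^2 . \tag{2}
$$

The $\xi_j$ are independent standard normal variables, and $\lambda_jx_j$ is read as zero for $j>R$. The law of $\mathbf y$ is denoted by $\mathbb P_{\mathbf x}$. All norms are Euclidean, $\mathbf e_j$ is the $j$th unit vector, and $t_+=\max\{t,0\}$.

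Fix $\alpha\in(0,0.1]$. A *certificate*, also called an honest confidence ball, consists of an estimate $\widehat{\mathbf x}(\mathbf y)$ and a radius $\widehat r(\mathbf y)\in[0,\infty]$ such that

$$
\mathbb P_{\mathbf x}\left(\|\widehat{\mathbf x}-\mathbf x\|\le\widehat r\right)\ge1-\alpha\qquad\text{for all }\mathbf x\in\mathbb R^N. \tag{3}
$$

The smallest error that can be certified at $\mathbf x$ is

$$
\rho(\mathbf x)=\inf\left\{r:\ \text{some certificate has }\mathbb P_{\mathbf x}(\widehat r\le r)\ge1-\alpha\right\}. \tag{4}
$$

The certificate in (4) may be designed for the given $\mathbf x$, but it must be valid everywhere.

For comparison, let $\sigma_e=0$. If $R\le N-1$, all signals $\mathbf x+t\mathbf e_N$ produce the same law. Letting $t\to\infty$ in (3) gives $\widehat r=\infty$ with probability at least $1-\alpha$, so $\rho(\mathbf x)=\infty$. If $R=N$, then $\rho^2(\mathbf x)$ has the order of the squared detection radius $F_0=\sigma_\epsilon^2(\sum_{j\le N}\lambda_j^{-4})^{1/2}$ [8].

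For $\sigma_e>0$ and a given $\mathbf x$, write $s=s(\mathbf x)$ and define

$$
\Gamma=\frac s{\sigma_e^2},\qquad
\omega=\min_{\mathbf b\in\mathbb R^M}\left\{\|\mathbf x-\mathbf H^{\rm T}\mathbf b\|^2+\sqrt s\,\|\mathbf b\|\right\},\qquad
\Delta=\frac\Gamma{\sqrt M}+\omega. \tag{5}
$$

Below, $\mathbf b$ denotes a minimizer in (5). Put $p_j=s/\lambda_j^2$ for $j\le R$, and for $0\le k\le R$ define

$$
B_k=\sum_{j>k}x_j^2,\qquad V_k=\sum_{j\le k}p_j,\qquad L_k=\Big(\sum_{j\le k}p_jx_j^2\Big)^{1/2}.
$$

The risk of the best truncated SVD estimate is $\mathcal R=\min_{0\le k\le R}(B_k+V_k)$. Evaluating the objective in (5) at the vector with entries $x_j/\lambda_j$ for $j\le k$, and zero otherwise, gives

$$
\omega\le B_k+L_k,\qquad\text{and in particular}\qquad\omega\le\|\mathbf x\|^2\le\Gamma. \tag{6}
$$

In Section 3, the constants hidden in $\lesssim$ and $\asymp$ depend only on $\alpha$.

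## 3. An Optimality Result and an Adaptive Algorithm

We first prove an upper and a lower bound on $\rho$, and then treat the cases $R\le N-1$ and $R=N$ separately.

**Proposition 1.** *Let $\mathbf a\in\mathbb R^M$ and $\gamma_a=\sigma_e^2\sum_ja_j$. Suppose that $0\le\gamma_a\le1$ and $a_j\lambda_j^2+\gamma_a\ge1$ for all $j\le N$, where $a_j\lambda_j^2=0$ for $j>R$. Then*

$$
\rho^2(\mathbf x)\lesssim\tau:=s\|\mathbf a\|+\gamma_a\omega .
$$

*Proof.* Put $\mathbf u=\mathbf y-\mathbf H\mathbf x$ and

$$
T=\sum_{j=1}^Ma_j(u_j^2-s)-2\gamma_a\mathbf b^{\rm T}\mathbf u .
$$

Accept $\mathbf x$ if $T\le4\tau/\sqrt\alpha$ and $u_1^2\le2s/\alpha$.

Suppose that the true signal is $\mathbf x+\mathbf d$. Its noise variance is $s'=s+\sigma_e^2(2\mathbf x^{\rm T}\mathbf d+\|\mathbf d\|^2)$. Let $D=\sum_{j\le R}a_j\lambda_j^2d_j^2+\gamma_a\|\mathbf d\|^2$. The hypotheses give $D\ge\|\mathbf d\|^2$, and $a_j\ge0$ for $j\le R$. Since $\|\mathbf x-\mathbf H^{\rm T}\mathbf b\|^2\le\omega$,

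$$
\mathbb ET=D+2\gamma_a(\mathbf x-\mathbf H^{\rm T}\mathbf b)^{\rm T}\mathbf d\ \ge\ D/2-2\tau .
$$

With $\odot$ denoting the entrywise product, one has $\|\mathbf a\odot\mathbf H\mathbf d\|^2\le\|\mathbf a\|D$ and $s\|\mathbf b\|^2\le\omega^2$. Hence, whenever $s'\le Ks$ with $K\ge1$,

$$
{\rm Var}\,T=2s'^2\|\mathbf a\|^2+4s'\|\mathbf a\odot\mathbf H\mathbf d-\gamma_a\mathbf b\|^2\le8K^2\tau(\tau+D).
$$

For $\mathbf d=\mathbf 0$, we have $\mathbb ET=0$ and ${\rm Var}\,T\le8\tau^2$. By Chebyshev's inequality, $\mathbf x$ is then accepted with probability at least $1-\alpha$.

Now take $K=2\alpha^{-3}$. If $s'>Ks$, the density of $u_1$ is at most $(2\pi Ks)^{-1/2}$, so acceptance has probability at most $\alpha$. If $s'\le Ks$ and $\|\mathbf d\|^2>C\tau$, with $C$ large enough in terms of $\alpha$, Chebyshev's inequality gives the same conclusion.

Report the center $\mathbf x$, with radius $\sqrt{C\tau}$ on acceptance and $\infty$ otherwise. This satisfies (3) and proves the bound. ∎

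For lower bounds we use the following criterion, where TV denotes total variation distance. If a random signal $\mathbf x'$ satisfies

$$
\Pr(\|\mathbf x'-\mathbf x\|\ge2r)\ge0.9\qquad\text{and}\qquad{\rm TV}(\mathbb P_{\mathbf x},\mathbb E\,\mathbb P_{\mathbf x'})\le\tfrac12, \tag{7}
$$

then $\rho(\mathbf x)\ge r$. Indeed, suppose that some $r'<r$ is feasible in (4). The event $\{\|\widehat{\mathbf x}-\mathbf x\|\le\widehat r\le r'\}$ has probability at least $0.8$ under $\mathbb P_{\mathbf x}$. On this event the ball misses every signal at distance at least $2r$ from $\mathbf x$. Its probability under the mixture is therefore at most $\alpha+0.1\le0.2$, which contradicts (7).

Pinsker's inequality and the bound $\delta-\log(1+\delta)\le\delta^2$ also give, for $\delta_j\ge-1/2$,

$$
{\rm TV}\Big(\mathcal N(\boldsymbol\mu,s\mathbf I),\ \mathcal N\big(\boldsymbol\mu',s\,{\rm diag}(1+\delta_j)\big)\Big)\le\frac12\Big(\frac{\|\boldsymbol\mu-\boldsymbol\mu'\|^2}s+\sum_j\delta_j^2\Big)^{1/2}. \tag{8}
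$$

**Proposition 2.** *Let $\Delta'=\Delta$ if $R\le N-1$, and $\Delta'=\min\{\Delta,p_{N-1}\}$ if $R=N\ge2$. Then $\rho^2(\mathbf x)\ge\Delta'/64$.*

*Proof.* By (7), it suffices to find one $\mathbf x'$ with $\|\mathbf x'-\mathbf x\|\ge\sqrt{\Delta'}/4$ and ${\rm TV}(\mathbb P_{\mathbf x},\mathbb P_{\mathbf x'})\le1/2$.

Suppose first that $|x_N|>\sqrt{\Delta'}/8$. If $R\le N-1$, change the sign of $x_N$, which leaves the law unchanged. If $R=N$, rotate $(x_{N-1},x_N)$ so that it moves by exactly $\sqrt{\Delta'}/4$. The norm is preserved and $\|\mathbf H(\mathbf x'-\mathbf x)\|^2\le s/16$, so (8) applies.

Now suppose that $|x_N|\le\sqrt{\Delta'}/8$. We add energy to the last coordinate and remove it in a direction that is hard to detect. Put $\mathbf d=2(\mathbf x-\mathbf H^{\rm T}\mathbf b)$. The optimality condition in (5) says that $\mathbf H\mathbf d/\sqrt s$ is a subgradient of the norm at $\mathbf b$. Thus $\|\mathbf H\mathbf d\|\le\sqrt s$ and $\mathbf b^{\rm T}\mathbf H\mathbf d=\sqrt s\|\mathbf b\|$, which gives

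$$
\mathbf x^{\rm T}\mathbf d=\omega+\|\mathbf d\|^2/4 .
$$

Choose $\mathbf v=\pm(\sqrt{\Delta'}/4)\mathbf e_N$ with $\mathbf v^{\rm T}\mathbf d\le0$, and let $\varphi(t)=\|\mathbf x+\mathbf v-t\mathbf d\|^2-\|\mathbf x\|^2$. Then $0\le\varphi(0)\le\Delta'/8$, and

$$
\varphi(1/4)=\varphi(0)-\frac\omega2+\|\mathbf v\|^2-\Big\|\mathbf v+\frac{\mathbf d}4\Big\|^2\le\frac{\Delta-\omega}2=\frac\Gamma{2\sqrt M}.
$$

By continuity, some $t\in[0,1/4]$ has $0\le\varphi(t)\le\Gamma/(2\sqrt M)$. Take $\mathbf x'=\mathbf x+\mathbf v-t\mathbf d$. Then $\|\mathbf x'-\mathbf x\|\ge\|\mathbf v\|$ and $\|\mathbf H(\mathbf x'-\mathbf x)\|\le\sqrt s/2$. The relative change of the variance is $\varphi(t)/\Gamma\le1/(2\sqrt M)$. By (8), the total variation distance is at most $1/\sqrt8$. ∎

### 3.1. Case $R\le N-1$

This case includes all underdetermined systems.

**Proposition 3.** *If $R\le N-1$, then for every $\mathbf x\in\mathbb R^N$,*

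$$
\Delta/64\le\rho^2(\mathbf x)\lesssim\Delta .
$$

*Proof.* Apply Proposition 2, and Proposition 1 with $a_j=1/(M\sigma_e^2)$. For these weights, $\gamma_a=1$ and $\tau=\Delta$. ∎

The term $\Gamma/\sqrt M$ is the precision with which the variance reveals $\|\mathbf x\|^2$. The term $\omega$ measures how much energy can be removed from $\mathbf x$ without visibly changing $\mathbf H\mathbf x$.

Proposition 3 also identifies the best amount of randomness. One always has $\Gamma\ge\|\mathbf x\|^2$ and $s\ge\sigma_\epsilon^2$. For $\mathbf x\ne\mathbf 0$, the choice $\sigma_e=\sigma_\epsilon/\|\mathbf x\|$ gives $\Gamma=2\|\mathbf x\|^2$ and $s=2\sigma_\epsilon^2$. A perturbation that doubles the noise power therefore minimizes $\Delta$ to within a factor of two, whatever $\mathbf H$ is.

### 3.2. Case $R=N$

Let $F=(\sum_{j\le N}p_j^2)^{1/2}$ and $\gamma=V_N/(V_N+\Gamma)$. Define

$$
\Psi=\min\Big\{\Delta,\ \ F+\frac{V_N}{\sqrt{M-N}},\ \ F+\gamma\omega\Big\}, \tag{9}
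$$

where the second entry is infinite if $M=N$.

**Proposition 4.** *If $R=N\ge2$, then for every $\mathbf x\in\mathbb R^N$,*

$$
(\lambda_N/\lambda_{N-1})^2\,\Psi\lesssim\rho^2(\mathbf x)\lesssim\Psi .
$$

*Proof.* The three upper bounds follow from Proposition 1 with the following weights:

- $a_j=1/(M\sigma_e^2)$ for all $j$, which gives $\gamma_a=1$;
- $a_j=\lambda_j^{-2}$ for $j\le N$ and $a_j=-V_N/(s(M-N))$ for $j>N$, which gives $\gamma_a=0$;
- $a_j=(1-\gamma)\lambda_j^{-2}$ for $j\le N$ and $a_j=0$ for $j>N$, which gives $\gamma_a=\gamma$.

If $\Psi\le10^5p_N$, the lower bound follows from Proposition 2, because $p_{N-1}=(\lambda_N/\lambda_{N-1})^2p_N$. Assume therefore that $p_N<10^{-5}\Psi$. Put $c_0=10^{-4}$ and $L=L_N$. By (6), $\omega\le L$.

*Step 1: a Gaussian displacement.* Let $\mathbf w\sim\mathcal N(\mathbf 0,{\rm diag}(t_j))$, where the variances $t_j$ and a number $h\ge0$ are chosen as follows.

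(i) If $\Psi\le2F$, take $t_j=c_0\Psi p_j^2/F^2$ and $h=0$.

(ii) If $\Psi>2F$, take $t_j=\theta p_j$ and $h=\theta\Gamma$, where $\theta=c_0\Psi/V_N$. Here (9) and (6) give $\Psi\sqrt{M-N}\le2V_N$ and $\Psi\le2\gamma\omega\le2V_N$. Consequently,

$$
\theta\le2c_0,\qquad\theta\sqrt{M-N}\le2c_0,\qquad\Psi\le2L,\qquad c_0\Psi+h=c_0\Psi/\gamma\le2c_0L. \tag{10}
$$

In both cases, $\sum_jt_j=c_0\Psi$ and $t_j\le2c_0p_j$. Let

$$
\mathbb Q_{\mathbf w}=\mathcal N\big(\mathbf H(\mathbf x+\mathbf w),\,(s-\sigma_e^2h)\mathbf I_M\big).
$$

The mixture $\mathbb E\,\mathbb Q_{\mathbf w}$ is Gaussian with mean $\mathbf H\mathbf x$ and covariance $s\,{\rm diag}(1+\delta_j)$. In case (i), $\delta_j=t_j/p_j$ for $j\le N$ and $\delta_j=0$ otherwise. In case (ii), $\delta_j=0$ for $j\le N$ and $\delta_j=-\theta$ otherwise. Thus (8) gives ${\rm TV}(\mathbb P_{\mathbf x},\mathbb E\,\mathbb Q_{\mathbf w})\le c_0$.

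Moreover, ${\rm Var}\|\mathbf w\|^2\le4c_0^2p_N\Psi$ and ${\rm Var}(\mathbf x^{\rm T}\mathbf w)\le2c_0L^2$. By Chebyshev's inequality, with probability at least $0.98$,

$$
c_0\Psi/2\le\|\mathbf w\|^2\le2c_0\Psi,\qquad|\mathbf x^{\rm T}\mathbf w|\le0.15L. \tag{11}
$$

*Step 2: matching the norm.* The law $\mathbb Q_{\mathbf w}$ need not belong to model (2), since its variance corresponds to the squared norm $\|\mathbf x\|^2-h$. On the event (11), the mismatch $\eta=\|\mathbf x+\mathbf w\|^2-\|\mathbf x\|^2+h$ satisfies

$$
|\eta|\le0.3L+2c_0\Psi+h .
$$

Suppose that $L<\Psi/2$. By (10), we are in case (i). Also $\Psi\le\Delta\le\Gamma/\sqrt M+L$, so $\Psi\le2\Gamma/\sqrt M$ and $|\eta|\le0.31\,\Gamma/\sqrt M$. Take $\mathbf x'=\mathbf x+\mathbf w$. Then (8) gives ${\rm TV}(\mathbb Q_{\mathbf w},\mathbb P_{\mathbf x'})\le0.2$.

Suppose instead that $L\ge\Psi/2$. Then $|\eta|\le0.31L$, using (10) in case (ii). Define $\mathbf u$ by $u_j=p_jx_j/L$, so that

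$$
\mathbf x^{\rm T}\mathbf u=L,\qquad\|\mathbf H\mathbf u\|^2=s,\qquad\|\mathbf u\|^2\le p_N<10^{-5}\Psi .
$$

For $|t|\le1$, the derivative of $\|\mathbf x+\mathbf w+t\mathbf u\|^2$ is $2(L+\mathbf w^{\rm T}\mathbf u+t\|\mathbf u\|^2)\ge L$. Hence there is a unique $t$ with $|t|\le0.31$ for which $\mathbf x'=\mathbf x+\mathbf w+t\mathbf u$ has squared norm $\|\mathbf x\|^2-h$. The laws $\mathbb Q_{\mathbf w}$ and $\mathbb P_{\mathbf x'}$ have the same variance, which is at least $(1-2c_0)s$. So again ${\rm TV}(\mathbb Q_{\mathbf w},\mathbb P_{\mathbf x'})\le0.2$.

In both situations,

$$
\|\mathbf x'-\mathbf x\|\ge\sqrt{c_0\Psi/2}-0.31\sqrt{10^{-5}\Psi}\ge0.006\sqrt\Psi .
$$

Set $\mathbf x'=\mathbf x$ when (11) fails. Then ${\rm TV}(\mathbb P_{\mathbf x},\mathbb E\,\mathbb P_{\mathbf x'})\le c_0+0.2+0.02$, and (7) gives $\rho(\mathbf x)\ge0.003\sqrt\Psi$. ∎

The last two entries of (9) are at least $F_0$. Thus, when $\lambda_{N-1}/\lambda_N$ is bounded, the perturbation improves on the exact matrix by more than a constant factor exactly when $\Delta\ll F_0$.

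### 3.3. An Adaptive Certificate

The certificates above are designed for one signal. We now construct a single certificate that is small at all signals simultaneously. It requires some coordinates that are dominated by noise, namely an integer $m\ge1$ with

$$
2m\le M,\qquad\lambda_{M-2m+1}^2\le m\sigma_e^2. \tag{12}
$$

This condition does not involve $\mathbf x$. It holds for every $m\le(M-R)/2$, and it can also hold when $R=M$. Section 4.3 shows that it cannot simply be omitted.

Algorithm 1 estimates the energy of $\mathbf x$ from the last $m$ coordinates. It then spends this energy on the least squares coefficients, in order. The unspent energy $S_k$ is a truncated counterpart of the scalar $S$ that separates the cases in [1].

> **Algorithm 1** (certified estimate)
>
> **Input:** $\mathbf y$ in SVD coordinates, $\{\lambda_j\}$, $\sigma_e^2$, $\sigma_\epsilon^2$, and $m$ satisfying (12).
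>
> 1. Set $J=\min\{R,M-m\}$, $W=m^{-1}\sum_{j>M-m}y_j^2$, and $z_j=y_j/\lambda_j$ for $j\le J$.
> 2. For $k=0,\dots,J$, compute
> $$S_k=\frac{W-\sigma_\epsilon^2}{\sigma_e^2}-\sum_{j\le k}z_j^2,\qquad\widehat C_k=\sum_{j\le k}\frac W{\lambda_j^2}+\Big(\sum_{j\le k}\frac{Wz_j^2}{\lambda_j^2}\Big)^{1/2}.$$
> 3. Set $\widehat x_j={\rm sign}(z_j)\min\{|z_j|,\sqrt{(S_{j-1})_+}\}$ for $j\le J$, and $\widehat x_j=0$ for $j>J$.
> 4. Set $\widehat\Phi=W/(\sigma_e^2\sqrt m)+\min_{0\le k\le J}\{(S_k)_++\widehat C_k\}$.
> 5. **Return** $\widehat{\mathbf x}$ and $\widehat r=(K_\alpha\widehat\Phi)^{1/2}$.

**Proposition 5.** *There is a constant $K_\alpha$, depending only on $\alpha$, such that under (12), for every $\mathbf x\in\mathbb R^N$ and with probability at least $1-\alpha$,*

$$
\|\widehat{\mathbf x}-\mathbf x\|\le\widehat r\qquad\text{and}\qquad\widehat r^{\,2}\asymp\mathcal R+\omega+\Gamma/\sqrt m .
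$$

*In particular, if $R\le N-1$ and $m\ge M/8$, then $\widehat r^{\,2}\asymp\mathcal R+\rho^2(\mathbf x)$ on this event.*

*Proof.* Put $C_k=V_k+L_k$, $f=\Gamma/\sqrt m$ and $\phi=\min_{0\le k\le J}(B_k+C_k)$.

*Step 1: $\phi\asymp\mathcal R+\omega$.* By (6), $\phi\ge\max\{\mathcal R,\omega\}$. For the converse, we may assume $\mathbf x\ne\mathbf 0$, so that $\omega>0$. Let $k$ be the number of indices $j\le R$ with $p_j\le\omega$. Write $\mathbf x=\mathbf v+\mathbf H^{\rm T}\mathbf b$, where $\|\mathbf v\|^2\le\omega$ and $\sqrt s\|\mathbf b\|\le\omega$. Since $\lambda_{k+1}^2\le s/\omega$,

$$
L_k\le\sqrt\omega\,\|\mathbf v\|+\sqrt s\,\|\mathbf b\|\le2\omega,\qquad\sqrt{B_k}\le\|\mathbf v\|+\lambda_{k+1}\|\mathbf b\|\le2\sqrt\omega .
$$

Let $k'$ be the smaller of $k$ and an index attaining $\mathcal R$. Since $V_k$ and $L_k$ are nondecreasing, $B_{k'}+C_{k'}\le\mathcal R+6\omega$.

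If $k'\le J$, this bounds $\phi$. If $k'>J$, then $J=M-m<R$, and (12) gives $V_{k'}\ge\sum_{j=M-2m+1}^{M-m}p_j\ge\Gamma\ge B_0\ge\phi$. In either case, $\phi\le\mathcal R+6\omega$.

*Step 2: a deterministic error bound.* If $u_jv_j\ge0$ and $|u_j|\le|v_j|$ for all $j$, then

$$
\|\mathbf u-\mathbf v\|^2\le\|\mathbf v\|^2-\|\mathbf u\|^2. \tag{13}
$$

Let $\mathbf z_{1:k}$ be padded with zeros. If $S_k\le0$, then $\widehat{\mathbf x}$ vanishes after coordinate $k$, has squared norm $(S_0)_+$, and is dominated by $\mathbf z_{1:k}$ as in (13). If $S_k>0$, then $\widehat{\mathbf x}$ agrees with $\mathbf z$ up to coordinate $k$, and its remaining energy is at most $S_k$. Therefore

$$
\|\widehat{\mathbf x}-\mathbf z_{1:k}\|^2\le|S_k|,\qquad0\le k\le J. \tag{14}
$$

*Step 3: the random terms.* By (12), $\mathbb EW=s+\sigma_e^2\bar B$ for some $0\le\bar B\le B_J$. Hence $\mathbb EW\le2s$ and ${\rm Var}\,W\le6s^2/m$. Put $\eta=(W-\mathbb EW)/\sigma_e^2$ and $\zeta_j=z_j-x_j\sim\mathcal N(0,p_j)$. Then

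$$
S_k=B_k+\bar B+\eta-2\mathbf x_{1:k}^{\rm T}\boldsymbol\zeta_{1:k}-\|\boldsymbol\zeta_{1:k}\|^2. \tag{15}
$$

Let $Z_k=\|\boldsymbol\zeta_{1:k}\|^2+2\max_{i\le k}|\mathbf x_{1:i}^{\rm T}\boldsymbol\zeta_{1:i}|$. It is nondecreasing in $k$, and Doob's $L^2$ inequality gives $\mathbb EZ_k\le4C_k$.

Set $A=25/\alpha^2$. Let $k_0$ attain $\phi$. Let $k_1$ be the first index in $\{0,\dots,J\}$ with $C_{k_1}\ge\phi/(4A)$, or $J+1$ if there is none. These indices are deterministic. Consider the event on which

$$
s/A\le W\le As,\qquad|\eta|\le Af,\qquad\|\boldsymbol\zeta_{1:k}\|^2\le AV_k,\qquad Z_k\le AC_k
$$

for all $k\in\{k_0,k_1-1,k_1\}\cap[0,J]$. The variable $mW/s$ is stochastically larger than $\chi_m^2$, so the Chernoff bound gives $\Pr(W<s/A)\le\sqrt{e/A}$. The other conditions are handled by the inequalities of Markov and Chebyshev. The event fails with probability at most $\sqrt{e/A}+23/A\le\alpha$.

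On this event, at the listed indices,

$$
\Big|\Big(\sum_{j\le k}p_jz_j^2\Big)^{1/2}-L_k\Big|\le\sqrt{V_k}\,\|\boldsymbol\zeta_{1:k}\|\le\sqrt A\,V_k,
$$

and hence $\widehat C_k\asymp C_k$.

*Step 4: conclusion.* On the same event, (15) gives $|S_{k_0}|\le2B_{k_0}+Af+AC_{k_0}$. Together with (14), this yields

$$
\widehat\Phi\lesssim\phi+f,\qquad\|\widehat{\mathbf x}-\mathbf x\|^2\le2|S_{k_0}|+2B_{k_0}+2AV_{k_0}\lesssim\phi+f .
$$

It remains to bound $\widehat\Phi$ from below. For $k\ge k_1$, one has $\widehat C_k\ge\widehat C_{k_1}\gtrsim\phi$. For $k<k_1$, one has $B_k\ge\phi-C_k\ge3\phi/4$ and $Z_k\le Z_{k_1-1}\le\phi/4$. Then (15) gives $S_k\ge\phi/2-Af$.

Thus $\widehat\Phi\gtrsim\phi$ when $\phi\ge4Af$. Since also $\widehat\Phi\ge f/A$, it follows that $\widehat\Phi\asymp\phi+f$. A large enough $K_\alpha$ completes the proof. ∎

After the SVD, Algorithm 1 takes $\mathcal O(M)$ operations. It also certifies any other estimate $\check{\mathbf x}$ computed from the same data, including GRV-ML. By the triangle inequality, $\widehat r+\|\check{\mathbf x}-\widehat{\mathbf x}\|$ is a valid radius around $\check{\mathbf x}$. On the event of Proposition 5, it is at most $\|\check{\mathbf x}-\mathbf x\|+2\widehat r$.

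### 3.4. The Risk of GRV-ML

The ML estimate minimizes $\|\mathbf y-\mathbf H\mathbf x\|^2/s(\mathbf x)+M\log s(\mathbf x)$. For $\kappa>-\lambda_R^2$, put $q_j=\lambda_j^2/(\lambda_j^2+\kappa)$ for $j\le R$, and $q_j=0$ otherwise. Let $\mathbf x_\kappa$ be the ridge estimate, with entries $q_jy_j/\lambda_j$ for $j\le R$ and zero otherwise. Define

$$
\psi(\kappa)=\sum_{j=1}^M(1-q_j)y_j^2+\frac{\kappa\sigma_\epsilon^2}{\sigma_e^2},\qquad Q(\kappa)=\frac{\psi(\kappa)/M-\sigma_\epsilon^2}{\sigma_e^2}.
$$

Both functions are increasing. With $\kappa=2\nu\sigma_e^2$, the function to which [1] applies bisection is $g(\nu)=\frac12M\sigma_e^2\,(Q(\kappa)-\|\mathbf x_\kappa\|^2)$. Its value at any positive argument bounds the distance to the ML estimate.

**Proposition 6.** *For every $\kappa>0$, almost surely every ML estimate satisfies*

$$
\|\widehat{\mathbf x}_{\rm ML}-\mathbf x_\kappa\|^2\le\big|Q(\kappa)-\|\mathbf x_\kappa\|^2\big|=\frac{2|g(\nu)|}{M\sigma_e^2}. \tag{16}
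$$

*Consequently, for an absolute constant $C$,*

$$
\mathbb E\|\widehat{\mathbf x}_{\rm ML}-\mathbf x\|^2\le C\inf_{\kappa>0}\Big\{\sum_{j\le N}(1-q_j)x_j^2+\sum_{j\le R}q_j^2p_j+\frac s\kappa+\frac\Gamma M\Big(\frac\kappa{\sigma_e^2}+\sum_{j\le R}q_j\Big)\Big\}. \tag{17}
$$

*Proof.* Write $\widehat{\mathbf x}=\widehat{\mathbf x}_{\rm ML}$ and assume that all $y_j\ne0$. We first recall the form of the solution [1, 4]. Stationarity gives

$$
(\mathbf H^{\rm T}\mathbf H+\widehat\kappa\mathbf I)\widehat{\mathbf x}=\mathbf H^{\rm T}\mathbf y,\qquad\widehat\kappa=\sigma_e^2\Big(M-\frac{\|\mathbf y-\mathbf H\widehat{\mathbf x}\|^2}{s(\widehat{\mathbf x})}\Big). \tag{18}
$$

The vector $\widehat{\mathbf x}\ne\mathbf 0$ minimizes the residual on its own sphere. Hence $\mathbf d^{\rm T}(\mathbf H^{\rm T}\mathbf H+\widehat\kappa\mathbf I)\mathbf d\ge0$ whenever $\|\widehat{\mathbf x}+\mathbf d\|=\|\widehat{\mathbf x}\|$. The multiples of such $\mathbf d$ are dense, so the matrix is positive semidefinite.

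It follows that $\widehat\kappa>-\lambda_R^2$, that $\widehat x_j=\lambda_jy_j/(\lambda_j^2+\widehat\kappa)$ for $j\le R$, and that $\widehat\kappa\widehat x_j=0$ for $j>R$. Substitution in the second equation of (18) gives $Ms(\widehat{\mathbf x})=\psi(\widehat\kappa)$, that is, $\|\widehat{\mathbf x}\|^2=Q(\widehat\kappa)$.

If $\widehat\kappa\ge\kappa$, then $\mathbf x_\kappa$ dominates $\widehat{\mathbf x}$ as in (13), so

$$
\|\widehat{\mathbf x}-\mathbf x_\kappa\|^2\le\|\mathbf x_\kappa\|^2-Q(\widehat\kappa)\le\|\mathbf x_\kappa\|^2-Q(\kappa).
$$

If $\widehat\kappa<\kappa$, then $\widehat{\mathbf x}$ dominates $\mathbf x_\kappa$. The squared distance is then at most $Q(\widehat\kappa)-\|\mathbf x_\kappa\|^2\le Q(\kappa)-\|\mathbf x_\kappa\|^2$. This proves (16).

Let $B$ and $V$ be the first two sums in (17). Then $\mathbb E\|\mathbf x_\kappa-\mathbf x\|^2\le B+V$. Expanding $\|\mathbf x_\kappa\|^2$ and using $q_j^4p_j\le(1-q_j)s/\kappa$ gives

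$$
\mathbb E\big|\|\mathbf x_\kappa\|^2-\|\mathbf x\|^2\big|\le2B+V+2\sqrt{Bs/\kappa}\le3B+V+s/\kappa .
$$

Next, $(1-q_j)\lambda_j^2=\kappa q_j$ gives

$$
\big|\mathbb EQ(\kappa)-\|\mathbf x\|^2\big|=\frac{\big|\kappa\sum_jq_jx_j^2+\kappa\sigma_\epsilon^2/\sigma_e^2-s\sum_jq_j\big|}{M\sigma_e^2}\le\frac\Gamma M\Big(\frac\kappa{\sigma_e^2}+\sum_jq_j\Big).
$$

Also, $(1-q_j)^2\lambda_j^2\le\kappa/4$ gives

$$
\sqrt{{\rm Var}\,Q(\kappa)}\le\frac{\sqrt{2Ms^2+s\kappa\|\mathbf x\|^2}}{M\sigma_e^2}\le\frac{2\Gamma}{\sqrt M}+\frac{\Gamma\kappa}{M\sigma_e^2}.
$$

Finally, $2\Gamma/\sqrt M\le s/\kappa+\Gamma\kappa/(M\sigma_e^2)$. Combining these bounds with (16) proves (17). ∎

## 4. Examples

This section applies the results to three underdetermined systems with $R=M<N$. In the first two, the variances are fixed and $M$ is large. Constants may depend on $\alpha$, the variances and the exponents, but not on $M$ or $N$.

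### 4.1. Example 1 where the Singular Values Decay Polynomially

Let $\lambda_j^2=Mj^{-2\ell}$ for $j\le M$, with $\ell>0$. For $\beta>0$, put

$$
\Theta_\beta=\Big\{\mathbf x:\sum_jj^{2\beta}x_j^2\le1\Big\},\qquad r_\beta^2=M^{-2\beta/(2\beta+2\ell+1)}+M^{-1/2}.
$$

**Proposition 7.** *Algorithm 1 with $m=\lfloor M/4\rfloor$ is a certificate on all of $\mathbb R^N$. For every $\beta>0$ and $\mathbf x\in\Theta_\beta$, it has $\widehat r\lesssim r_\beta$ with probability at least $1-\alpha$. Conversely, if a certificate has $\mathbb P_{\mathbf x}(\widehat r\le r)\ge1-\alpha$ throughout $\Theta_\beta$, then $r\gtrsim r_\beta$.*

*Proof.* Condition (12) holds for large $M$. Take $k=\lceil M^{1/(2\beta+2\ell+1)}\rceil$. On $\Theta_\beta$, both $s$ and $\Gamma$ are bounded, and

$$
B_k\le k^{-2\beta},\qquad V_k\lesssim k^{2\ell+1}/M,\qquad L_k\lesssim M^{-1/2}\max\{1,k^{\ell-\beta}\}.
$$

Each of these is $\lesssim r_\beta^2$. The upper bound follows from (6) and Proposition 5.

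For the converse, Proposition 3 gives $r^2\gtrsim M^{-1/2}$. Next, let $x_j=\pm ck^{-\beta-1/2}$ for $k<j\le2k$, with independent uniform signs, and let the other entries be zero. For small $c$, these signals lie in $\Theta_\beta$. They all have the same noise variance $s\ge\sigma_\epsilon^2$, and $\lambda_j|x_j|\le c$.

If $c$ is small enough, any estimate gets each sign wrong with probability at least $0.4$. With probability at least $1/3$, it then gets at least a tenth of them wrong, in which case its squared error is at least $0.1c^2k^{-2\beta}$. But $\|\widehat{\mathbf x}-\mathbf x\|\le r$ with probability at least $0.8$. Hence $r^2\gtrsim k^{-2\beta}$. ∎

The first term of $r_\beta^2$ is the minimax estimation rate on $\Theta_\beta$, with or without the perturbation. It dominates the second term exactly when $\beta\le\ell+1/2$. In this range, validity on all of $\mathbb R^N$ costs only a constant factor. Neither a smallest smoothness, as in [7], nor the removal of any signals, as in [10], is needed.

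### 4.2. Example 2 where the Singular Values Decay Exponentially

Let $\lambda_j^2=M4^{-j}$ for $j\le M$, and let $\Xi_\beta=\{\mathbf x:|x_j|\le2^{-\beta j}\text{ for all }j\}$. Define the normalized risk

$$
\mathcal M_\beta(\widehat{\mathbf x})=M^{\beta/(1+\beta)}\sup_{\mathbf x\in\Xi_\beta}\mathbb E_{\mathbf x}\|\widehat{\mathbf x}-\mathbf x\|^2 .
$$

**Proposition 8.** *If $\sigma_e>0$, then $\mathcal M_\beta(\widehat{\mathbf x}_{\rm ML})\lesssim1$ for every $\beta\in(0,1)$. If $\sigma_e=0$ and $0<\beta<\beta'<1$, then every estimator satisfies*

$$
\max\{\mathcal M_\beta(\widehat{\mathbf x}),\mathcal M_{\beta'}(\widehat{\mathbf x})\}\gtrsim(\log M)^{\beta/(1+\beta)} .
$$

*Proof.* In (17), take $\kappa=M4^{-k}$ with $4^k\asymp M^{1/(1+\beta)}$. The first sum is at most $\sum_j\min\{4^{j-k},1\}4^{-\beta j}\lesssim4^{-\beta k}$. The next two terms are $\lesssim4^k/M$, and the last is $\lesssim4^{-k}+k/M$. This proves the first claim.

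The second claim is the phenomenon of [18]. We include a short proof in the manner of [19]. Put $\delta=\beta'/(1+\beta')-\beta/(1+\beta)$. We may assume that $\mathcal M_{\beta'}(\widehat{\mathbf x})\le(\log M)^{\beta/(1+\beta)}$.

Let $\mathbf x=2^{-\beta k}\mathbf e_k$, where $k$ is the smallest integer with $\mu^2:=M4^{-(1+\beta)k}/\sigma_\epsilon^2\le(\delta/2)\log M$. Then $\|\mathbf x\|^2\asymp(\log M/M)^{\beta/(1+\beta)}$. For the event $\mathcal D=\{\|\widehat{\mathbf x}\|\ge\|\mathbf x\|/2\}$, Markov's inequality gives $\mathbb P_{\mathbf 0}(\mathcal D)\lesssim M^{-\delta}$. By the Cauchy–Schwarz inequality,

$$
\mathbb P_{\mathbf x}(\mathcal D)\le\big(e^{\mu^2}\mathbb P_{\mathbf 0}(\mathcal D)\big)^{1/2}\lesssim M^{-\delta/4}.
$$

The risk at $\mathbf x$ is therefore at least $(1-o(1))\|\mathbf x\|^2/4$. ∎

Thus the perturbation also helps point estimation. GRV-ML, applied to the noisier data without tuning, attains a family of rates that no estimator attains with the exact matrix.

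### 4.3. Example 3 where All Singular Values Are Large

Fix $M$, let $\lambda_1=\dots=\lambda_M=\lambda$, and let $\lambda\to\infty$, so that (12) fails. Draw $\mathbf x_{1:M}\sim\mathcal N(\mathbf 0,\mathbf I_M/M)$ and set the other entries to zero. If $\pi$ is the density of $\mathbf x_{1:M}$, then the density of $\mathbf y/\lambda$ at $\mathbf u$ is

$$
\int\pi(\mathbf u-\mathbf w/\lambda)\,\mathcal N\big(\mathbf w;\mathbf 0,s(\mathbf u-\mathbf w/\lambda)\mathbf I_M\big)\,{\rm d}\mathbf w .
$$

By Fatou's lemma, its lower limit is at least $\pi(\mathbf u)$, which implies convergence to $\pi$ in total variation. The null-space signal $\mathbf x'=\lambda\mathbf e_N/(\sigma_e\sqrt M)$ gives the same limit.

Since $\Pr(\|\mathbf x\|>10)\le0.01$, for large $\lambda$ the ball of any certificate contains both $\mathbf x'$ and a point of norm at most $10$, with probability at least $3/4$. Its radius then grows like $\lambda$, although $\mathcal R+\Delta\le3\Gamma$ for every $\lambda$. Some condition on $\mathbf H$ is therefore necessary for the adaptive bound in Proposition 5.

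## 5. Conclusion

This paper compared the linear regression with Gaussian model uncertainty against the same system with an exact matrix. When the mean matrix has a null space, the smallest certifiable squared error drops from infinity to the order of $\Delta$. When a constant fraction of the coordinates is dominated by noise, one algorithm attains this order at all signals, up to the risk of the best truncated SVD estimate. The same information about the norm lets GRV-ML avoid a logarithmic cost of adaptation.

The results rely on both variances being known, as in [1], and the constants have not been optimized for practical use. For full column rank, the upper and lower bounds differ by the factor $(\lambda_{N-1}/\lambda_N)^2$, so the exact order for an isolated smallest singular value is not determined here.
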